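# A Short Proof of the Graph-Based Dwell Time Bounds for Discrete-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time system that switches among finitely many Schur stable linear subsystems along the edges of a digraph. İlhan and Karabacak proved that it is asymptotically stable if the minimum dwell time exceeds the maximum cycle ratio of an associated weighted graph. We give a short proof of this theorem that does not decompose the switching signal into cycles. It keeps one number for each subsystem, the peak of a weighted norm of the state, and compares these numbers. The same comparison proves their average dwell time theorem, which is based on the maximum cycle mean. In both cases defective subsystems are allowed, and the decay is exponential, uniformly over the admissible signals.

## 1. Introduction

Switching among stable linear systems can produce an unstable system, but not if the switching is slow enough. Slowness is usually measured by the minimum dwell time [1], which bounds every interval between switchings from below, or by the average dwell time [2], which bounds the number of switchings.

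Dwell time bounds in terms of the eigenvalues and eigenvectors of continuous-time subsystems were given in [3]. Karabacak [4] treated switchings restricted by a digraph, and expressed the bounds through its maximum cycle ratio and maximum cycle mean. İlhan and Karabacak [5] obtained the discrete-time versions and admitted defective matrices. Their main result, [5, Theorem 1], states that every minimum dwell time above the maximum cycle ratio ensures asymptotic stability.

The proofs of this criterion known to us share one plan. The solution is written as a matrix product, and the logarithm of its norm is bounded by the weight of a walk. The walk is decomposed into cycles and a short path. The path contributes a bounded amount, while the number of cycles, each of negative weight, tends to infinity. Signals that switch finitely often are treated separately. The decomposition is quoted as a fact in [5]. Agarwal writes it out as an algorithm and uses it for further classes of signals [6, 7], which we do not consider here.

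In this paper, we prove the theorem without the product formula, the decomposition, the counting of cycles or the case distinction. Over a finite time interval, we record the peak of an exponentially weighted norm in each of the $M$ subsystems. Each peak either equals the initial value or is bounded through the peak of a preceding subsystem. The hypothesis prevents these bounds from running in a circle, so the initial value is reached in at most $M-1$ steps, however long the signal is.

The stability criteria are those of [4, 5], and our contribution is the proof. Its ideas come from other settings. Comparing suprema over a finite horizon is the usual method for small-gain theorems in networks [8], including those with a condition on cycles [9]. Exponential weighting is classical [10], and following predecessors is familiar from the analysis of the Bellman–Ford algorithm [11]. We have not seen this argument applied to the cycle ratio criterion. No result from these works is needed below.

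Section 2 contains the definitions and the one norm inequality that we use. Sections 3 and 4 treat the minimum and the average dwell time. Section 5 gives an example, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm on $\mathbb C^N$ or the matrix norm induced by it. The spectral radius of $A$ is $r(A)$. Time runs over $0,1,2,\dots$.

## 2. Switched Systems and the Switching Graph

Let $A_1,\dots,A_M\in\mathbb R^{N\times N}$ be Schur stable, that is, $r(A_i)<1$. We study the system

$$x(t+1)=A_{\sigma(t)}x(t),\tag{1}$$

and call $\sigma(t)\in\{1,\dots,M\}$ the *mode* at time $t$. Put $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $\sigma(t)\ne\sigma(t-1)$. This list may be finite. Let $N_\sigma(t)$ be the number of indices $k\ge1$ with $t_k<t$.

Fix any invertible complex matrices $P_i$ such that

$$A_i=P_iJ_iP_i^{-1},\qquad \rho_i:=\|J_i\|<1.\tag{2}$$

In [5], $J_i$ is the Jordan form of $A_i$ with its off-diagonal ones rescaled to a number $\epsilon_i\in(0,1-r(A_i))$. Every such choice satisfies (2), because $\|J_i\|\le r(A_i)+\epsilon_i$. We use only (2).

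Write $\rho_{\max}=\max_i\rho_i$, and set

$$g_{ij}=\|P_j^{-1}P_i\|,\qquad u(t)=\|P_{\sigma(t)}^{-1}x(t)\|.$$

If $\sigma(t)=i$ and $\sigma(t+1)=j$, then $P_j^{-1}x(t+1)=(P_j^{-1}P_i)\,J_i\,P_i^{-1}x(t)$. Hence

$$u(t+1)\le g_{ij}\,\rho_i\,u(t),\tag{3}$$

where $g_{ii}=1$. To return from $u$ to $x$, put $\gamma=\max_{i,j}\|P_i\|\|P_j^{-1}\|$. For $a\geq 0$,

$$u(t)\le a\,u(0)\quad\text{implies}\quad\|x(t)\|\le\gamma a\,\|x(0)\|.\tag{4}$$

### 2.1 The switching graph

The switching graph $\mathcal G$ has the modes as its nodes. Its edge set $\mathcal E$ consists of the permitted transitions $(i,j)$, $i\ne j$. Each edge carries the two weights

$$\omega^+_{ij}=\ln g_{ij},\qquad \omega^-_{ij}=-\ln\rho_i .$$

A signal *respects* $\mathcal G$ if $(\sigma(t_{k-1}),\sigma(t_k))\in\mathcal E$ at every switching. For $\tau>0$, we consider two classes of signals that respect $\mathcal G$:

- $\mathcal S_{\mathcal G,\min}[\tau]$ consists of those with $t_k-t_{k-1}\ge\tau$ at every switching.
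- $\mathcal S_{\mathcal G,\mathrm{ave}}[\tau,N_0]$ consists of those with $N_\sigma(t)\le N_0+t/\tau$ for all $t$.

### 2.2 Maximum cycle ratio and maximum cycle mean

By a cycle we always mean a directed cycle with distinct nodes, so there are finitely many. For a cycle $C$, let $|C|$ be its length and $\omega^\pm(C)$ the sums of the weights on its edges. The maximum cycle ratio and the maximum cycle mean are

$$\nu(\mathcal G)=\max_C\frac{\omega^+(C)}{\omega^-(C)},\qquad \mu(\mathcal G)=\max_C\frac{\omega^+(C)}{|C|}.$$

We take both to be $0$ if there is no cycle, and we use the conventions $-\ln0=\infty$ and $a/\infty=0$. Around a cycle the matrices $P_j^{-1}P_i$ multiply to the identity, so $\omega^+(C)\ge0$ and both quantities are nonnegative. By exponentiation, the condition $\tau>\nu(\mathcal G)$ gives

$$\prod_{(i,j)\in C}g_{ij}\,\rho_i^{\tau}<1\quad\text{for every cycle }C.\tag{5}$$

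## 3. The Minimum Dwell Time Bound

The following is [5, Theorem 1], with the conclusion stated in uniform exponential form.

**Theorem 1.** *Let $A_1,\dots,A_M$ be Schur stable, and let $\mathcal G$ be a switching graph weighted by any decompositions (2). If $\tau>\nu(\mathcal G)$, then there are $K>0$ and $\lambda\in(0,1)$ such that*

$$\|x(t)\|\le K\lambda^t\|x(0)\|\qquad(t\ge0)\tag{6}$$

*for every $\sigma\in\mathcal S_{\mathcal G,\min}[\tau]$ and every solution of (1). In particular, the system is asymptotically stable.*

**Proof.** By (5), we can fix $\lambda\in(\rho_{\max},1)$ so close to $1$ that the numbers $c_{ij}=g_{ij}(\rho_i/\lambda)^\tau$, $(i,j)\in\mathcal E$, have product less than $1$ around every cycle. Put $v(t)=\lambda^{-t}u(t)$. Since $\rho_i/\lambda<1$ and $t_k-t_{k-1}\ge\tau$, inequality (3) gives:

(a) $v$ does not increase while the mode stays the same;

(b) $v(t_k)\le c_{ij}\,v(t_{k-1})$, where $i=\sigma(t_{k-1})$ and $j=\sigma(t_k)$.

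Let $c$ be the largest of $1$ and the $c_{ij}$. We claim that

$$v(T)\le c^{M-1}v(0)\quad\text{for all }T.\tag{7}$$

We may assume that $v(T)>0$. For each mode $j$ used up to time $T$, define its *peak*

$$m_j=\max\{v(t):\ t\le T,\ \sigma(t)=j\}.$$

By (a), the peak is attained at a time $t_k$ at which $j$ is entered. Either $k=0$ or (b) applies, so

$$m_j=v(0)\qquad\text{or}\qquad m_j\le c_{ij}\,m_i\ \text{ for some edge }(i,j).$$

Start at $j=\sigma(T)$, and keep passing from $j$ to such an $i$ until a peak equals $v(0)$. All the peaks met are positive. No mode is met twice: the first repetition would close a cycle, and the inequalities around it would give $m_i<m_i$. So we stop after at most $M-1$ steps, and $v(T)\le m_{\sigma(T)}\le c^{M-1}v(0)$. This proves (7).

By (4), we obtain (6) with $K=\gamma c^{M-1}$. ∎

**Remark 1.** Every $\lambda$ with $\rho_{\max}^{\,1-\nu(\mathcal G)/\tau}<\lambda<1$ can be used. Such a $\lambda$ exceeds $\rho_{\max}$, and the product of the $c_{ij}$ around a cycle $C$ is at most $\big(\rho_{\max}^{\,\tau-\nu(\mathcal G)}\lambda^{-\tau}\big)^{|C|}<1$.

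**Remark 2.** One could also prove Theorem 1 by constructing node potentials [12, Section 8.2] and using them to rescale the norms $\|P_i^{-1}x\|$ into multiple Lyapunov functions. The usual construction optimizes over walks in $\mathcal G$, and it again relies on removing cycles from a walk. The peaks need no such construction, since each is the maximum of finitely many values along the given solution.

### 3.1 Bimodal case

The refinements for two non-defective subsystems in [5, Corollaries 1 and 2] also follow. Let $M=2$, let $J_1,J_2$ be diagonal, and put $S=P_2^{-1}P_1$. With $\kappa_p(X)=\|X\|_p\|X^{-1}\|_p$, define

$$\kappa^*=\inf\kappa_p(D_LSD_R),$$

where the infimum is over $1\le p\le\infty$ and invertible diagonal matrices $D_L,D_R$. We write $|S|$ for the entrywise absolute value of $S$.

**Corollary 1.** *For two non-defective Schur stable subsystems, the conclusion of Theorem 1 holds if*

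$$\tau>\frac{\ln\kappa^*}{-\ln(\rho_1\rho_2)}.$$

*Moreover, $\kappa^*\le r(|S|\,|S^{-1}|)$.*

**Proof.** The proof of Theorem 1 is valid in every $p$-norm, and all these norms are equivalent. Replace $P_1$ by $P_1D_R$ and $P_2$ by $P_2D_L^{-1}$. This leaves the diagonal matrices $J_i$ unchanged, with $\|J_i\|_p=\rho_i$, and it makes $g_{12}g_{21}=\kappa_p(D_LSD_R)$. There is at most one cycle, so the first assertion follows.

The second assertion goes back to Bauer [13]. Let $B=|S||S^{-1}|$ and $s>r(B)$, and let $\mathbf 1$ be the vector of ones. The vectors $y=\sum_{k\ge0}s^{-k}B^k\mathbf 1$ and $z=|S^{-1}|y$ are positive, and $|S|z=By\le sy$. Take $D_L=\operatorname{diag}(y)^{-1}$ and $D_R=\operatorname{diag}(z)$. The absolute row sums of $D_LSD_R$ are at most $s$, and those of its inverse equal $1$. Hence $\kappa^*\le s$. ∎

## 4. The Average Dwell Time Bound

The proof of (7) used only (a), (b) and the fact that the $c_{ij}$ have product less than $1$ around every cycle. A different weighting of $u$ therefore gives [5, Theorem 2]. That theorem is stated for non-defective matrices, an assumption that is not needed.

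**Theorem 2.** *Let $A_1,\dots,A_M$ and $\mathcal G$ be as in Theorem 1, and suppose that*

$$\tau>\frac{\mu(\mathcal G)}{-\ln\rho_{\max}}.$$

*Then for every $N_0$ there are $K>0$ and $\lambda\in(0,1)$ such that (6) holds for every $\sigma\in\mathcal S_{\mathcal G,\mathrm{ave}}[\tau,N_0]$ and every solution of (1).*

**Proof.** If $\rho_{\max}=0$, all the $A_i$ vanish and the claim is clear. Otherwise, choose $b$ with $e^{\mu(\mathcal G)}<b<\rho_{\max}^{-\tau}$. Then $b>1$ and $\lambda:=\rho_{\max}b^{1/\tau}<1$. Put

$$c_{ij}=g_{ij}/b,\qquad v(t)=\rho_{\max}^{-t}\,b^{-N_\sigma(t+1)}\,u(t).$$

The product of the $c_{ij}$ around a cycle $C$ is at most $(e^{\mu(\mathcal G)}/b)^{|C|}<1$. The count $N_\sigma(t+1)$ starts at $0$ and rises by one at each switching time, so (3) gives (a) and (b). Hence (7) holds, and

$$u(t)\le c^{M-1}\rho_{\max}^{\,t}\,b^{\,N_0+(t+1)/\tau}\,u(0)=c^{M-1}b^{\,N_0+1/\tau}\lambda^t\,u(0).$$

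Now apply (4). ∎

### 4.1 Bimodal case

For two non-defective subsystems, the only possible cycle has mean $\frac12\ln(g_{12}g_{21})$. With the scaling of Section 3.1, the conclusion of Theorem 2 therefore holds whenever $\tau>\ln\kappa^*/(-2\ln\rho_{\max})$.

## 5. An Illustrative Example

The following example evaluates the constants and shows that neither theorem extends to the case of equality.

**Example 1.** Allow both transitions between

$$A_1=\begin{pmatrix}0&4\\ 1/16&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1/16\\ 4&0\end{pmatrix}.$$

Take

$$P_1=\begin{pmatrix}8&8\\1&-1\end{pmatrix},\qquad P_2=\begin{pmatrix}1&1\\8&-8\end{pmatrix},\qquad J_1=J_2=\operatorname{diag}\left(\tfrac12,-\tfrac12\right).$$

Then $\rho_1=\rho_2=\frac12$ and $g_{12}=g_{21}=\gamma=8$, so the threshold in both theorems is $3$.

For minimum dwell time $\tau=4$, the choice $\lambda=0.85$ gives $c_{12}=c_{21}=8/1.7^4<1$. Thus $c=1$, and every solution satisfies $\|x(t)\|\le8\,(0.85)^t\|x(0)\|$.

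For $\tau=3$, consider the signal that starts in mode 1 and switches every three steps. It belongs to both $\mathcal S_{\mathcal G,\min}[3]$ and $\mathcal S_{\mathcal G,\mathrm{ave}}[3,0]$. Since $A_2^3A_1^3=\operatorname{diag}(2^{-12},1)$, the solution starting at $(0,1)^{\mathsf T}$ is periodic and does not tend to zero.

## 6. Conclusion

Both dwell time theorems of İlhan and Karabacak follow from the one-step inequality (3) and a comparison of at most $M$ peaks. In this comparison the cycle condition acts as a small-gain condition: it prevents a peak from being bounded by a smaller multiple of itself. Since small-gain arguments also handle inputs and nonlinear gains, it is natural to ask how far the same proof extends to nonlinear switched systems on digraphs.
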